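\documentclass[11pt,a4paper]{article}
\usepackage{fullpage,times}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\medskip}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Parallel solutions for preemptive makespan scheduling \\ on three or more identical machines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jobs arrive one at a time and are scheduled preemptively on $m$ identical machines. A deterministic online algorithm builds several solutions in parallel and pays the makespan of the best one. We determine how many solutions are needed for competitive ratio $1+\eps$, as $\eps$ tends to zero. For every fixed $m\geq 3$ the answer is $\Theta(\frac1\eps\log\log\frac1\eps)$, with constants that depend on $m$. The smallest number that suffices for all $m$ is $\frac1\eps\ln\frac1\eps+1+o(1)$, rounded up. The algorithm behind the second result has an explicit guarantee for every number of solutions. With two solutions its ratio is below $1.4742$ for all $m$, which answers a question of Epstein.
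\end{abstract}

\section{Introduction}
In online preemptive scheduling, jobs of sizes $p_1,p_2,\ldots>0$ are revealed in order. Before the next job is seen, job $j$ must receive time intervals of total length $p_j$ on $m$ identical machines. The intervals of one job are disjoint in time, and so are the intervals of one machine. Idle time is allowed. Let $W_j$ be the total size of the first $j$ jobs, and let $P_j$ be the largest size among them. Their optimal makespan is $OPT_j=\max\{W_j/m,P_j\}$ \cite{McN}.

An algorithm with $M$ \emph{parallel solutions} assigns every job, irrevocably, in each of $M$ schedules. It is $R$-competitive if after every job $j$ at least one of them has maximum completion time at most $R\cdot OPT_j$. All algorithms in this work are deterministic. Using $2^b$ solutions is the same as receiving $b$ bits of advice for the whole input. We write $M_m(\eps)$ for the smallest number of solutions with which the ratio $1+\eps$ can be achieved on $m$ machines.

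With one solution, the best ratio is $\frac{m^m}{m^m-(m-1)^m}$, which tends to $\frac e{e-1}\approx1.582$ \cite{CVW,Sg}. Parallel solutions were introduced for non-preemptive scheduling on two machines by Kellerer, Kotov, Speranza and Tuza \cite{KKST}, and were studied for general $m$ by Albers and Hellwig \cite{AH}. The preemptive version is due to Epstein \cite{Ep}. She showed that the best ratio for two machines and two solutions is $\sqrt5-1$, that $M_2(\eps)=\Omega(1/\eps)$, and that $M_m(\eps)=O(1/\eps^2)$. She also asked whether two solutions can beat $\frac e{e-1}$ on any number of machines.

The standard way to approach the ratio $1$ is to give each solution a guess of the optimal makespan, and to reuse it with a much larger guess after it fails. Albers and Hellwig \cite{AH} do this with $O(\frac1\eps\log\frac1\eps)$ guesses. Their reduction is stated without preemption, but the same scheme combined with McNaughton's rule gives $M_m(\eps)=O(\frac1\eps\log\frac1\eps)$. We regard this as the best previous bound. The logarithm is the price of waiting until the old contents of a solution are negligible. We study how much of this price is unavoidable.

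\medskip
\noindent{\bf Our results.} In Section \ref{fixed} we prove that for every fixed $m\geq3$,
$$M_m(\eps)=\Theta\Big(\frac1\eps\log\log\frac1\eps\Big) \ ,$$
where the constants depend on $m$. Thus the guessing scheme is not optimal, and yet no algorithm manages with $O(1/\eps)$ solutions. Equivalently, the required number of advice bits is $\log\frac1\eps+\log\log\log\frac1\eps+O_m(1)$. Here and below, $\log$ has base $2$.

In Section \ref{many} we show that the full logarithm is needed when there are many machines, and we find the exact number up to a vanishing term. As $\eps\to0$, for all $m\geq\eps^{-3}$,
$$M_m(\eps)=\Big\lceil\frac1\eps\ln\frac1\eps+1+o(1)\Big\rceil \ .$$
The upper bound holds for every $m$. It comes from an algorithm whose ratio is at most $\frac e{e-1}$ with one solution, $1.4742$ with two, $1.3857$ with three, and $1.3274$ with four. We do not claim that the last three values are optimal. Table \ref{tab} compares our bounds with earlier ones.

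\begin{table}[h!]
\centering\small\renewcommand{\arraystretch}{1.4}
\begin{tabular}{||l||c||c||}
\hline
quantity & previous upper bound & this work\\
\hline\hline
solutions for ratio $1+\eps$, fixed $m\geq3$ & $O(\frac1\eps\log\frac1\eps)$, via \cite{AH} & $\Theta_m(\frac1\eps\log\log\frac1\eps)$\\ \hline
solutions for ratio $1+\eps$, worst $m$ & $O(\frac1\eps\log\frac1\eps)$, via \cite{AH} & $\lceil\frac1\eps\ln\frac1\eps+1+o(1)\rceil$\\ \hline
ratio with two solutions, worst $m$ & $1.582$ \cite{CVW} & at most $1.4742$\\
\hline\hline
\end{tabular}
\caption{\label{tab} Deterministic online preemptive scheduling on identical machines. In the first two rows, $\eps\to0$.}
\end{table}

The double logarithm arises as follows. The input can be completed so that its optimum is any value $y$ above the current one. So for every such $y$, some solution must resemble McNaughton's schedule: several machines of load $y$, and one machine with the remainder. The hard values of $y$ are those with a small remainder, since work placed on the last machine can never be removed. To stay in this shape without loading that machine, a solution has to anticipate the order of magnitude of the next job, and there are $L=\log\frac1\eps$ orders of magnitude. Anticipating all of them is affordable only for relative remainders below $1/\mathrm{poly}(L)$. Each of the other $\Theta(\log L)$ dyadic ranges of remainders costs $\Theta(1/\eps)$ solutions.

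\section{Solutions defined by deadlines}
Our algorithms specify a solution by choosing, online, \emph{deadlines} $d_1\leq d_2\leq\cdots$ with $d_j\geq p_j$. The \emph{excesses} of the solution are defined by $E_0(j)=W_j$ and, for $1\leq g\leq m$, by $E_g(0)=0$ and
\begin{equation}\label{rec}
E_g(j)=\max\{E_g(j-1),\ E_{g-1}(j-1)+p_j-d_j\} \ .
\end{equation}
They satisfy $0\leq E_g(j)\leq W_j$. The value $E_g$ will bound the work placed outside the $g$ most loaded machines. Filling machines up to a deadline is a known technique \cite{Sa,CVW,EJS}, and we prove the version that we need. We use the notation $x^+=\max\{x,0\}$.

\begin{proposition}\label{real}
Given such deadlines, a schedule can be built online whose maximum completion time after job $j$ is at most $d_j+E_m(j)$, for every $j$.
\end{proposition}
\begin{proof}
We use no idle time, keep the loads sorted as $\ell_1\geq\cdots\geq\ell_m$, and maintain $\ell_{g+1}+\cdots+\ell_m\leq E_g$ for $0\le g<m$. When job $j$ arrives, let $\ell_0=d_j+E_m(j)$. By induction $\ell_1\leq\ell_0$, and by \eqref{rec} we have $\ell_m+p_j\leq E_{m-1}(j-1)+p_j\leq\ell_0$.

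Let $r\geq1$ be the smallest index with $\ell_r+p_j\leq\ell_0$. For $1\le g<r$, run the job on machine $g$ during $[\ell_g,\ell_{g-1})$. Its remaining part has size $p_j-(\ell_0-\ell_{r-1})\in(0,\ell_{r-1}-\ell_r]$, and is run on machine $r$ from time $\ell_r$. The parts do not overlap, and the loads remain sorted and at most $\ell_0$. For $g\geq r$, the total load of machines $g+1,\ldots,m$ is unchanged. For $1\leq g<r$, it becomes $\ell_g+\cdots+\ell_m+p_j-\ell_0\leq E_{g-1}(j-1)+p_j-d_j\leq E_g(j)$.
\end{proof}

\section{A fixed number of identical machines}\label{fixed}
Throughout this section $m$ is fixed, hidden constants may depend on $m$, and $\eps$ is sufficiently small. The lower bound comes first. As in \cite{Ep}, the threat of one final job forces the solutions to be diverse. Here the threat is never carried out, and we measure the cost of staying prepared for it.

\begin{proposition}\label{lowfixed}
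For every fixed $m\geq3$, $M_m(\eps)=\Omega(\frac1\eps\log\log\frac1\eps)$.
\end{proposition}
\begin{proof}
Let $h=m-1$ and $L=\log\frac1\eps$, and consider a $(1+\eps)$-competitive algorithm with $M$ solutions. For one solution, let $\ell_g$ be the total time during which at least $g$ machines are active. Then $\ell_1\geq\cdots\geq\ell_m$, their sum is the current total size $W$, and $\ell_1$ is at most the maximum completion time. The values $\ell'_g$ after one more job satisfy $\ell'_g\geq\ell_g$ and $\ell'_{g+1}\leq\ell_g$. Call $\ell_1-\ell_h$ the \emph{imbalance} of the solution, and call the solution \emph{balanced} if its imbalance is at most $2\eps W$.

Suppose that no job so far exceeds $W/m$. Let $0\leq r\leq\frac W{2m}$ and $y=(W-r)/h$, so that $y>W/m$. One more job of size $y-r$ would make the optimum equal to $y$. This job cannot run at a time when all machines are active. Hence some solution currently has $\ell_1\leq(1+\eps)y$ and $\ell_m\leq r+\eps y$. Since $\sum_g\ell_g=hy+r$, it also has $\ell_m\geq r-h\eps y$ and $\ell_h\geq y-h\eps y$. So it is balanced, and $|\ell_m-r|\leq\eps W$. Taking $r=3i\eps W$ for $1\leq i\leq\frac1{6m\eps}$ gives \emph{distinct} balanced solutions, where the $i$th one has $\ell_m\leq4i\eps W$.

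The input starts with $m$ unit jobs. Each further job is chosen among the $\Theta(L)$ sizes $p=4^n\eps W$, where $n$ is an integer and $\eps^{-1/4}\leq4^n\leq\eps^{-1/2}$. The intervals $(p/2,2p]$ are disjoint. So we can choose $p$ such that only $O(M/L)$ solutions have their imbalance in $(p/2,2p]$. Call these solutions \emph{exceptional}. No job ever exceeds $W/m$, and the new total size is $W'=W+p\leq2W$.

Consider a solution that is balanced after this job, and let $x$ be its imbalance before the job. For $g<h$ we have $\ell'_h\leq\ell'_{g+1}\leq\ell_g\leq\ell'_1$. Thus $\ell_1,\ldots,\ell_{h-1},\ell'_1,\ldots,\ell'_h$ all lie in an interval of length $4\eps W$. This list contains $\ell_1$, because $m\geq3$. Therefore
$$p=\sum_{g=1}^m(\ell'_g-\ell_g)=x+(\ell'_m-\ell_m)+O(\eps W) \ .$$
As $\eps W\leq\eps^{1/4}p$, we get $x\leq2p$. If the solution is not exceptional, then $x\leq p/2$, and so $\ell'_m-\ell_m\geq p/3$.

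Let $\Phi=\sum\ln(\ell_m+W/L)-M\ln W$, where the sum is over all solutions. Then $\Phi\leq M\ln2$ at all times. No term of the sum ever decreases. The term of the $i$th balanced solution after the job, if it is not exceptional, grows by at least
$$\frac{p/3}{\ell'_m+W'/L}\geq\frac p{6W}\cdot\frac1{4i\eps+1/L} \ .$$
The last factor is at most $L$, and its sum over $i$ is $\Omega(\frac1\eps\log L)$. Hence $\Phi$ grows by at least
$$\frac pW\Big(\Omega\Big(\frac{\log L}\eps\Big)-O\Big(\frac ML\Big)\cdot L-M\Big) \ .$$
We have $p/W\geq\eps$. If $M$ were below a small constant times $\frac1\eps\log L$, then every job would raise $\Phi$ by at least a fixed positive amount, which is impossible.
\end{proof}

We turn to a matching algorithm, which works for every fixed $m\geq2$. Let $L$ now be a large integer, and let $Y=2^L$. We will obtain the ratio $1+\frac{m+2}Y$ with $O(Y\log L)$ solutions.

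There is a \emph{phase} for every integer $q$. In phase $q$ all sizes are measured in units of $2^q$, and the phase consists of the jobs $j$ with $Y\leq W_j<2mY$. Empty phases are ignored. Phases overlap, but a solution serves only one phase at a time. When it is \emph{dismissed}, at the end of the phase or earlier, it \emph{rests} until it is taken again. A resting solution uses $d_j=\max\{d_{j-1},W_j\}$, which leaves $E_1,\ldots,E_m$ unchanged. Initially all solutions rest, and $d_0=0$. We describe a single phase. Every solution that it takes will have a last deadline of at most $Y$, and Claim \ref{count} shows how these solutions are supplied.

We omit the index $j$ for current values. One unit of excess is harmless, so we work with $e_0=W$ and $e_g=(E_g-1)^+$ for $g\geq1$. These values satisfy
\begin{equation}\label{step}
e_g(j)\leq\max\{e_g(j-1),\ e_{g-1}(j-1)+p_j-d_j\} \ .
\end{equation}
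A solution is \emph{clean} if $e_1=\cdots=e_m=0$. The \emph{targets} are the integers in $(Y,2Y]$. A solution is \emph{ready} for a target $y$ if its last deadline is at most $y+m$ and $e_g\leq(W-gy)^+$ for all $g$. By \eqref{step}, it stays ready if a job of size at most $y$ is given the deadline $y+m$. Our aim is to have a ready solution for every target $y$ with $P\leq y$ and $W<my$.

The parameters are as follows. Let $t_i=2^{2^i}$, so that $t_{i+1}=t_i^2$, and let $N$ be the largest index with $YL^{-6t_N}\geq1$. Define
$$J_i=YL^{-6t_i}\ \ (0\leq i\leq N),\qquad J_{N+1}=0,\qquad \alpha_i=Y/t_{i+1}^3\ \ (0\leq i<N),\qquad\alpha_N=J_0 \ .$$
For large $L$ we have $N\geq1$ and
$$t_N\leq L<6t_{N+1}\log L,\qquad Y/64=\alpha_0>\alpha_1>\cdots>\alpha_N,\qquad\alpha_i\geq3mJ_i \ .$$
A target $y$ is \emph{$i$-safe} if $P\leq y-\alpha_i$. A job is \emph{large} if its size exceeds $Y/2$. Only large jobs affect safety, and fewer than $4m$ of them arrive up to the end of the phase.

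The algorithm has four parts. \emph{Holders} simply keep one target. A \emph{belt} serves the targets whose remainder $W-hy$ is in $[J_{i+1},J_i)$. It can obtain solutions by drafting holders, but a drafted holder needs a long rest afterwards. \emph{Batches} make drafts rare, by carrying the solutions of the belt forward to larger targets. The last part handles targets that are very close to the size of a job.

\medskip
\noindent{\bf The algorithm.}

All decisions for job $j$ are made after $p_j$ is revealed and before the job is assigned. Conditions on $W$ and $P$ include this job.

\medskip
\noindent{\bf Holders.} For all $1\leq h\leq m$ and $0\leq i\leq N$, every target $y$ has two \emph{$(h,i)$-holders}. These are solutions that enter the phase with
\begin{equation}\label{entry}
e_g\leq\alpha_i\ \ (1\leq g<h),\qquad e_h\leq J_{i+1},\qquad e_g=0\ \ (g>h) \ .
\end{equation}
A holder uses the deadline $y+m$ as long as $y$ is $i$-safe and $W<hy+J_{i+1}$. At the first job for which this fails, it is dismissed unless it is \emph{drafted}. The first holder may be drafted by a belt. The second holder is drafted if $h<m$, $i\geq1$, and at that job $y$ is $i$-safe but not $(i-1)$-safe. It then keeps the deadline $y+m$ as long as $y$ is $i$-safe and $W<hy+J_0$, and is dismissed afterwards.

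\medskip
\noindent{\bf Belts.} There is a belt for all $1\leq h<m$ and $0\leq i\leq N$. When discussing one belt, we say safe for $i$-safe, and we write
$$J=J_{i+1},\quad X=\lceil J_i\rceil,\quad\alpha=\alpha_i,\quad t=t_i,\quad z_j=(W_j-J)/h,\quad n_j=\lfloor z_j\rfloor \ .$$
Note that $J+hX\leq\alpha$. The \emph{window} of job $j$ is $\{n_j-X,\ldots,n_j\}$. It contains every target $y$ with $J_{i+1}\leq W_j-hy<J_i$. The belt has one solution for each safe target in the window, so it is empty when the phase starts. It is \emph{full} if it has $X+1$ solutions.

For job $j$, the belt first tries to make an exchange, as defined below. Then it dismisses each of its solutions whose target is unsafe or outside the new window. For every safe target of the new window that has no solution, it drafts the first $(h,i)$-holder of this target. Finally, the solution of each target $y$ uses the deadline $y+m$.

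\medskip
\noindent{\bf Batches and exchanges.} Each belt has a family $\mathcal S$, consisting of all sets of the form
$$\{b\in\mathbb Z:\ Y+X<b\leq2Y,\ \ 2^\mu\mbox{ divides }b,\ \ \lfloor b/2^\nu\rfloor\equiv r_\nu\ (\mathrm{mod}\ 4)\mbox{ for all }\nu\in I\} \ ,$$
where $\mu\in\{0,\ldots,L+1\}$, $I\subseteq\{0,\ldots,L-1\}$, $|I|\leq2t+1$, and $r_\nu\in\{0,1,2,3\}$. Thus $|\mathcal S|\leq(L+2)(4L+1)^{2t+1}\leq L^{5t}$.

Every $S\in\mathcal S$ has a \emph{batch} of $X+1$ solutions, initially clean, called its members $0,\ldots,X$. For job $j$, let $a_j$ and $b_j$ be the consecutive elements of $S\cup\{0\}$ with $a_j\leq z_j<b_j$. After the exchange for job $j$, if any, member $x$ uses the deadline
\begin{equation}\label{bd}
\max\big\{\mbox{its previous deadline},\ \ \max\{b_j,a_j+p_j\}-x+m,\ \ P_j+\alpha\big\} \ .
\end{equation}
If $b_j$ does not exist, the batch is dismissed instead.

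An exchange is tried for job $j$ only if the belt was full after job $j-1$ and $n_j\leq2Y$. Let $\mu=(\lfloor\log p_j\rfloor-t)^+$, and let $b$ be the largest multiple of $2^\mu$ that is at most $n_j$. An integer $b'<b$ \emph{obstructs} $b$ if
$$b-p_u<b'\leq z_u\quad\mbox{for some job $u\leq j$ of the phase.}$$
If $b>n_{j-1}$, and some $S\in\mathcal S$ contains $b$ but no integer that obstructs $b$, then the belt and the batch of one such $S$ trade all their solutions. For each $x$, the solution of target $n_{j-1}-x$ becomes member $x$, and the former member $x$ joins the belt with target $b-x$.

\medskip
\noindent{\bf Large jobs.} We run $4m$ separate copies of everything above. Suppose that job $j$ is the $r$th large job of the phase. Consider the targets $y\in[p_j,p_j+J_0)$ that were $N$-safe before job $j$ and satisfy $W_j<my$. For each of them, we \emph{seize} from copy $r$ a solution that is ready for $y$. The rest of copy $r$ is dismissed. The last copy is never dismissed in this way. In addition, every target $y<Y+J_0$ gets a \emph{dedicated} clean solution when the phase starts. A seized or dedicated solution uses the deadline $y+m$ as long as $P\leq y$, and is dismissed afterwards.

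\medskip
\noindent{\bf Analysis.}

Let $e_g^0\leq\alpha_i$ be the initial values of an $(h,i)$-holder of $y$. While it uses the deadline $y+m$ and $y$ is $i$-safe, we have $\alpha_i+p_j-d_j\leq0$. Induction with \eqref{step} therefore gives
\begin{equation}\label{hold}
e_g\leq\max\{W-gy-m,\ e_g^0\}\qquad(1\leq g\leq m) \ .
\end{equation}

\begin{claim}\label{belt}
The operations of a belt are well defined, and no deadline decreases. All solutions of the belt and of its batches have $e_g=0$ for $g>h$. After job $j$, the belt solution of target $y$ satisfies
\begin{equation}\label{binv}
e_g\leq J+hn_j-gy\qquad(1\leq g\leq h) \ ,
\end{equation}
and in particular it is ready for $y$.
\end{claim}
\begin{proof}
Readiness follows from the other assertions, since $J+hn_j\leq W_j$. We will also use $W_j-m\leq J+hn_j$, and the fact that $W_j<(h+1)y$ for every target $y$ in the window. For $0\le a<b$, say that member $x$ of a batch satisfies $C(a,b)$ if $e_g=0$ for $g>h$ and
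$$e_g\leq\max\{W-g(b-x)-m,\ \ J+(h-g)a+gx\}\qquad(1\leq g\leq h) \ .$$
We prove the claim by induction, together with the statement that every member satisfies $C(a_j,b_j)$ after job $j$. A clean member satisfies $C(a,b)$ for all $a$ and $b$.

\emph{One job in a batch.} Suppose that $C(a,b)$ holds before job $j$, that $z_{j-1}<b$, and that the deadline is at least $\max\{b,a+p_j\}-x+m$ and at least $P_j+\alpha$. We show that $C(a,b)$ holds after the job. For $1\leq g\leq h$,
$$e_{g-1}(j-1)\leq\max\{W_{j-1}-(g-1)(b-x),\ \ J+(h-g+1)a+(g-1)x\} \ .$$
Add $p_j-d_j$, using $d_j\geq b-x+m$ for the first term and $d_j\geq a+p_j-x$ for the second. This gives the two terms of $C(a,b)$. Moreover, $z_{j-1}<b$ implies $e_h(j-1)\leq J+hx\leq\alpha\leq d_j-p_j$. So $e_g$ remains zero for $g>h$.

\emph{Members.} By the previous paragraph and \eqref{bd}, it is enough to check $C(a_j,b_j)$ before job $j$ is assigned. For a member that was not exchanged, either the pair is unchanged or $a_j\geq b_{j-1}$. In the second case, $W_{j-1}<J+hb_{j-1}$ shows that both terms of $C(a_{j-1},b_{j-1})$ are at most $J+(h-g)b_{j-1}+gx$, which suffices. A solution that has just become member $x$ has $e_g\leq J+(h-g)n_{j-1}+gx$ by \eqref{binv}, and $n_{j-1}<b\leq a_j$.

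\emph{Solutions that join the belt in an exchange.} Let $y=b-x$ be a safe target of the new window, so that $P_j+\alpha\leq y$. Every integer strictly between $z_{j-1}$ and $b$ obstructs $b$, with $u=j$. Hence $b_{j-1}=b$. For every job $u<j$ of the phase we have $b_u\leq b$. We also have $a_u+p_u\leq b$, because either $a_u=0$, or $a_u\in S$ and $a_u$ does not obstruct $b$. For the same reason, $a_{j-1}+p_j\leq b$.

When the solution became member $x$, its deadline was at most $Y$, or at most $n_{u-1}-x+m$ for some $u<j$. By \eqref{bd}, all its deadlines so far are thus at most $y+m$. So it may use the deadline $y+m$ for job $j$, and this deadline preserves $C(a_{j-1},b)$. Since $a_{j-1}<b\leq n_j$, both terms of this condition are at most $J+hn_j-gy$.

\emph{Solutions that stay in the belt.} Such a solution stays ready, so $e_g=0$ for $g>h$. For $g\leq h$ we have $e_{g-1}(j-1)+p_j-(y+m)\leq W_j-gy-m$, and \eqref{binv} follows from \eqref{step}.

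\emph{Drafted solutions.} A safe target $y$ of the new window can lack a solution only if $y>n_{j-1}$, and after an exchange only if $y>b$. So $j$ is the first job with $W_j\geq hy+J$, and the holder is still available. By \eqref{entry} and \eqref{hold}, it has $e_g=0$ for $g>h$ and satisfies \eqref{binv}. For $g<h$ this uses $\alpha\leq y\leq n_j$.
\end{proof}

\begin{claim}\label{ready}
After every job of the phase, every target $y$ with $P\leq y$ and $W<my$ has a ready solution.
\end{claim}
\begin{proof}
First let $y$ be $N$-safe. We show that every copy that was not dismissed has a ready solution whose target is $y$. This holds also just before the first job of the phase. Let $h=\lfloor W/y\rfloor<m$. If $h=0$ or $W-hy\geq J_0=\alpha_N$, then an $(h+1,N)$-holder of $y$ is ready, by \eqref{entry} and \eqref{hold}.

Otherwise $J_{i+1}\leq W-hy<J_i$ for some $i$. If $y$ is $i$-safe, we apply Claim \ref{belt}. If not, let $i'>i$ be the smallest index for which $y$ is $i'$-safe. Then $P>Y/2$. All jobs after the one at which $W$ reached $hy$ are smaller than $J_0$, so none of them changed $P$. Consequently, the second $(h,i')$-holder of $y$ was drafted when $W$ reached $hy+J_{i'+1}$, and it is still in use. It is ready by \eqref{hold}, since $J_{i'+1}\leq W-hy$, and $\alpha_{i'}\leq W-gy$ for $g<h$.

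Different targets received different solutions, so all seizures can be carried out. Now suppose that $y\geq P$ is not $N$-safe. If $y<Y+J_0$, it has a dedicated solution. Otherwise it was $N$-safe when the phase started, and a solution was seized for it when this ceased to hold. In both cases the solution has stayed ready.
\end{proof}

The next claim is the reason for using batches. Its proof uses the stopping-time argument of John and Nirenberg \cite{JN}.

\begin{claim}\label{drafts}
There is a constant $c>0$, depending only on $m$, such that a belt drafts $O(X+2^{-ct}Y)$ holders in a phase.
\end{claim}
\begin{proof}
Job $j$ drafts at most $X+1$ holders, all with targets in $(n_{j-1},n_j]$. So we may assume $n_{j-1}<2Y$, and at most one such job has $n_j>2Y$. If the belt was not full after job $j-1$ and job $j$ drafts a holder, then $n_{j-1}<y_0+X$, where $y_0$ is the smallest target that was safe after job $j-1$. For one value of $y_0$, all these jobs except the last draft only targets in $[y_0,y_0+X)$. There are at most $4m$ values of $y_0$. Hence the jobs for which no exchange is tried cause $O(X)$ drafts.

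Suppose that an exchange is tried for job $j$. If $b\leq n_{j-1}$, or if the exchange is made, then there are at most $n_j-b\leq2^\mu-1\leq2^{-t}p_j$ drafts. These sum to $O(2^{-t}Y)$. Call the remaining jobs \emph{bad}.

Consider the dyadic intervals $Q=[k2^\nu,(k+1)2^\nu)$, with $k\in\mathbb Z$ and $0\leq\nu\leq L$. A job $u$ of the phase \emph{marks} $Q$ if $p_u>|Q|$ and $Q$ meets $[z_u,z_u+3|Q|]$. Let $B$ be the set of points of $[Y,3Y)$ that lie in more than $t$ marked intervals. It is a union of dyadic intervals of length $1$.

We show that $[z_{j-1},z_j)\subseteq B$ for every bad job $j$. For this job $Y+X<b\leq2Y$, and so $\mu\leq L+1$. Let $I$ be the set of values $\lfloor\log(b-b')\rfloor$, over all multiples $b'>Y$ of $2^\mu$ that obstruct $b$. Then $I\subseteq\{\mu,\ldots,L-1\}$. If $\nu=\lfloor\log(b-b')\rfloor$, then $\lfloor b/2^\nu\rfloor-\lfloor b'/2^\nu\rfloor\in\{1,2\}$. So the set defined by $\mu$, $I$ and the residues of $b$ contains $b$, and contains no integer that obstructs $b$. As the job is bad, this set is not in $\mathcal S$, and thus $|I|>2t+1$.

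At most $t+1$ values $\nu\in I$ satisfy $2^\nu\leq p_j$. For each of the others there is a job $u\leq j$ with $p_u>2^\nu>p_j$ and $z_u>b-2^{\nu+1}>z_{j-1}-2^{\nu+1}$. Then $u<j$ and $[z_{j-1},z_j)\subseteq[z_u,z_u+3\cdot2^\nu]$. So every point of $[z_{j-1},z_j)$ lies in a marked interval of length $2^\nu$, for more than $t$ values of $\nu$, as required. A target $y$ drafted by a bad job is in $(z_{j-1},z_j]$, and hence $[y-1,y)\subseteq B$. Thus the bad jobs cause at most $|B|$ drafts, where $|B|$ is the length of $B$.

It remains to bound $|B|$. Fix a dyadic interval $Q_0$. Job $u$ marks at most four intervals of each length, so those that it marks inside $Q_0$ have total length at most $8\min\{p_u,|Q_0|\}$. It marks none unless $z_u$ lies in a certain interval of length $4|Q_0|$. The jobs with this property, apart from the first one, have total size at most $4h|Q_0|$. So the marked intervals inside $Q_0$ have total length at most $32m|Q_0|$.

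Say that a marked interval has \emph{depth} $k$ if it is contained in exactly $k$ marked intervals, itself included. Inside a marked interval of depth $k$, the intervals of depth $k+64m$ cover at most half of the length, since each of their points lies in more than $64m$ marked subintervals. Therefore $|B|\leq2Y\cdot2^{-\lfloor t/(64m)\rfloor}$.
\end{proof}

\begin{claim}\label{count}
A total of $O(Y\log L)$ solutions suffices to supply all phases.
\end{claim}
\begin{proof}
We keep one stock of $(h,i)$-holders for each pair $(h,i)$, and one stock of clean solutions. A solution always returns to the stock from which it came. Phases that start at the same job are supplied in increasing order of $q$.

A solution that leaves phase $q$ has all its excesses and its deadline bounded by $O(Y)$. In the units of phase $q+r$, this bound is $O(2^{-r}Y)$. Once $r$ exceeds a constant, phase $q$ ends before phase $q+r$ starts, and the deadline of the resting solution is then at most $Y$. So every solution is clean, and can take any role, after $L+O(1)$ phases. Most solutions return sooner.

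An $(h,i)$-holder that was neither drafted nor seized still has $e_h\leq J_{i+1}$ and $e_g=0$ for $g>h$, by \eqref{hold}. These bounds persist when the unit grows. So it satisfies \eqref{entry} again after $\log(Y/\alpha_i)+O(1)$ phases. Each phase has $O(Y)$ such holders for every pair $(h,i)$, and
$$\sum_{i=0}^N\log(Y/\alpha_i)=3\sum_{i<N}2^{i+1}+12\log L\leq18\log L \ .$$

An $(h,i)$-holder that was drafted but not seized still has $e_g=0$ for $g>h$, by \eqref{hold} or by Claim \ref{belt}. So it satisfies \eqref{entry} again after $6t_{i+1}\log L+O(1)=O(t_i^2\log L)$ phases. For $i=N$ this uses $L<6t_{N+1}\log L$. A second holder is drafted only if its target is within $\alpha_{i-1}=Y/t_i^3$ of the size of a large job. Together with Claim \ref{drafts}, this shows that a phase drafts $O(Y(t_i^{-3}+2^{-ct_i}+L^{-6t_i}))$ holders of type $(h,i)$. We have
$$\sum_i t_i^2\,(t_i^{-3}+2^{-ct_i}+L^{-6t_i})=O(1) \ .$$

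Finally, a phase takes $O(J_0+\sum_iL^{5t_i}J_i)=O(Y/L^2)$ clean solutions, and it seizes $O(J_0)$ solutions, which may belong to any of the $O(N)$ stocks. All of these return after $O(L)$ phases.

A stock is large enough if its size is the sum, over the cases above, of the bound on the number of solutions per phase times the number of phases until they return. The sizes of all stocks add up to $O(Y\log L)+O(Y/L)+O(NJ_0L)=O(Y\log L)$.
\end{proof}

For the competitive ratio, consider any job $j$, and the phase in whose units $Y\leq OPT_j<2Y$. Job $j$ belongs to this phase, and Claim \ref{ready} applies to the target $y=\lfloor OPT_j\rfloor+1$. A ready solution has $E_m\leq1$. By Proposition \ref{real}, its maximum completion time is at most $y+m+1\leq(1+\frac{m+2}Y)\cdot OPT_j$. Choosing $L=\lceil\log\frac{m+2}\eps\rceil$ and recalling Proposition \ref{lowfixed}, we obtain our main result.

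\begin{theorem}
For every fixed $m\geq3$, the number of parallel solutions that is necessary and sufficient for a deterministic $(1+\eps)$-competitive preemptive algorithm on $m$ identical machines is $\Theta(\frac1\eps\log\log\frac1\eps)$, as $\eps\to0$. The constants depend on $m$. The upper bound holds for $m=2$ as well.
\end{theorem}

\section{An arbitrary number of identical machines}\label{many}
In this section all hidden constants are absolute. The lower bound uses the geometric input known from the case of one solution \cite{CVW,Sg}. We show that a solution can be competitive on it only in short bursts, separated by long pauses.

\begin{proposition}\label{lowmany}
If $\eps$ is sufficiently small and $m\geq\eps^{-3}$, then $M_m(\eps)\geq\frac1\eps\ln\frac1\eps+1-O(1/\ln\frac1\eps)$.
\end{proposition}
\begin{proof}
Let $R=1+\eps$, $H=\ln(R/\eps)$ and $\eta=\ln\frac m{m-1}$. Then $\eta=O(\eps^3)$ and $m\eta=1+O(\eps^3)$. The input has $m$ unit jobs, followed by one job of size $e^u$ for each \emph{point} $u=\eta,2\eta,\ldots,n\eta$. After the job of point $u$, the total size is $me^u$ and the optimum is $e^u$. The point is \emph{good} for a solution if its maximum completion time is then at most $Re^u$. An $R$-competitive algorithm with $M$ solutions has a solution with at least $n/M$ good points. Fix this solution.

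Let $s$ be good. For a point $u>s$, let $\bar u$ be the first good point that is at least $u$, and ignore $u$ if there is none. The job of $u$ is completed by time $Re^{\bar u}$, so at least $e^u-R(e^{\bar u}-e^s)$ of it runs before time $Re^s$. The jobs up to point $s$ are completed by time $Re^s$, and leave only $\eps me^s$ of free machine time before it. Hence
\begin{equation}\label{cap}
\eta\sum_{u>s}\big(e^{u-s}-R(e^{\bar u-s}-1)\big)^+\leq\eps m\eta=\eps+O(\eps^4) \ .
\end{equation}
The term of a good point $s+x$ is $\psi(x)^+$, where $\psi(x)=R-\eps e^x=R(1-e^{x-H})$.

Suppose that $s+x$ is good, with $0<x<H$. For the points of $(s,s+x]$ we have $\bar u\leq s+x$. Since $e^{x-v}\geq e^x-ve^x$, the left hand side of \eqref{cap} is at least
$$\int_0^x(\psi(x)-ve^x)^+\,dv\geq\frac{\psi(x)}2\cdot\min\{x,\ \psi(x)e^{-x}\} \ .$$
If $3\eps\leq x\leq H-2$, then $\psi(x)\geq0.86R$, and this bound exceeds $1.2\eps$, which is impossible. If $x<3\eps$, then the integral is $x-O(\eps^2)$, so $x\leq\eps+O(\eps^2)$. Thus the good points form \emph{clusters} of diameter at most $\eps+O(\eps^2)$, at distances above $H-2$ from one another.

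Let $s_1<\cdots<s_k$ be the first points of the clusters. Give every point the mass $\eta$, and let $a_i$ be the mass of cluster $i$. Let $b_i=\eta\sum_u\psi(u-s_i)^+$, where $u$ ranges over cluster $i+1$, and let $b_k=0$. For $0\le x<3\eps$ we have $\psi(x)=1-O(\eps^2)$. So \eqref{cap} with $s=s_i$ gives $a_i+b_i\leq\eps'$, for a value $\eps'=\eps+O(\eps^3)$ that does not depend on $i$. Put $\beta_i=\eps'-a_i$, so that $\beta_i\geq b_i\geq0$. For $i<k$, put $\gamma_i=H-(s_{i+1}-s_i)<2$. We show that a short pause must be paid for by a small cluster:
\begin{equation}\label{pause}
\gamma_i\leq\frac{32\eps}H+\frac H{2\eps}(\beta_i+\beta_{i+1}) \ .
\end{equation}
We may assume that $\gamma_i>32\eps/H$. Then $w=\frac12\min\{\gamma_i,\eps\}$ is at least $16\eps/H$. The points of cluster $i+1$ within distance $w$ of $s_{i+1}$ have mass at least $a_{i+1}-(\eps-w)-O(\eps^2)\geq w/2-\beta_{i+1}$. Each of them has $\psi(u-s_i)\geq1-e^{-\gamma_i/2}\geq\gamma_i/4$. So $\beta_i\geq\frac{\gamma_i}4(\frac w2-\beta_{i+1})$. This gives $\beta_i+\beta_{i+1}\geq\gamma_iw/8\geq2\gamma_i\eps/H$, which proves \eqref{pause}.

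Summing over $i$, and using $H\eps^2=O(\eps/H)$, we get
$$n\eta\geq\sum_{i<k}(H-\gamma_i)\geq(k-1)H-\frac{32k\eps}H-\frac H\eps\sum_{i\leq k}\beta_i\geq\frac H\eps\sum_{i\leq k}a_i-H-O\Big(\frac{k\eps}H\Big) \ .$$
We have $\sum_ia_i\geq n\eta/M$ and $k\leq1+\frac{n\eta}{H-2}$. Dividing by $n\eta$ and letting $n\to\infty$ gives $\frac H{\eps M}\leq1+O(\eps/H^2)$. Thus $M\geq H/\eps-O(1/H)$, and $H/\eps=\frac1\eps\ln\frac1\eps+1-O(\eps)$.
\end{proof}

In the matching algorithm the solutions take turns, each being competitive for one burst. Alternating the roles of solutions goes back to \cite{KKST,Ep}. Here the turns depend only on the current optimum.

\medskip
\noindent{\bf The algorithm.}

Given $M\geq1$, let $\delta_M\in(0,1]$ be the root of $\delta e^{(M-1)\delta}=1$. Write $\delta=\delta_M$, and let
$$T=e^{M\delta},\qquad R=R_M=\frac T{T-1}=\frac1{1-\delta e^{-\delta}} \ .$$
Solution $c\in\{0,\ldots,M-1\}$ owns the set
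$$A_c=\bigcup_{i\in\mathbb Z}\,[T^ie^{c\delta},\ T^ie^{(c+1)\delta}] \ .$$
Let $f_c(w)$ be the smallest element of $A_c$ that is at least $w$. Solution $c$ uses the deadlines $d_j=R\cdot f_c(OPT_j)$.

\medskip
\noindent{\bf Analysis.}

The sets $A_c$ cover $(0,\infty)$, so after every job some solution has $d_j=R\cdot OPT_j$. By Proposition \ref{real}, the following claim shows that the algorithm is $R$-competitive.

\begin{claim}
For every $m$, every solution has $E_m=0$ at all times.
\end{claim}
\begin{proof}
Fix a solution, and write $f=f_c$ and $y_j=f(OPT_j)$. Suppose that $E_m>0$ at some time. Since $d_j\geq p_j$, a positive value of $E_g$ in \eqref{rec} always comes from a positive value of $E_{g-1}$. Unrolling the recursion, we find jobs $j_1<\cdots<j_m$ such that, with $D=d_{j_1}$,
\begin{equation}\label{viol}
W_{j_1-1}+\sum_{r=1}^m\big(p_{j_r}-(d_{j_r}-D)\big)>mD \ .
\end{equation}
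Let $\varphi(y)=\min\{1,(D/y-R+1)^+\}$, which is non-increasing. For $j<j_1$ we have $\varphi(y_j)=1$. For $j\geq j_1$ we have $d_j\geq D$ and $p_j\leq y_j$, and so
$$p_j-(d_j-D)\leq\frac{p_j}{y_j}\big(y_j-(d_j-D)\big)\leq p_j\varphi(y_j) \ .$$
Moreover, $y_j\geq f(w)$ for every $w\in(W_{j-1}/m,W_j/m]$. Hence the left hand side of \eqref{viol} is at most $\sum_jp_j\varphi(y_j)\leq m\int_0^\infty\varphi(f(w))\,dw$.

Let $s=D/R$, and note that $s$ and $Ts$ are in $A_c$. The integrand equals $1$ on $(0,s]$, equals $D/f(w)-(R-1)$ on $(s,Ts]$, and vanishes afterwards. Since $f(Tw)=Tf(w)$, the integral of $1/f$ over $(s,Ts]$ is its integral over one interval of $A_c$ and the following gap. This is $\delta+1-e^{-(M-1)\delta}=1$. Therefore
$$\int_0^\infty\varphi(f(w))\,dw=s+D-(R-1)(T-1)s=D \ ,$$
which contradicts \eqref{viol}.
\end{proof}

For $M=2$ we have $\delta_2\approx0.567143$ and $R_2=1/(1-\delta_2^2)<1.4742$. For small $\eps$, let $\theta\in(0,1)$ satisfy $\theta e^{-\theta}=\frac\eps{1+\eps}$, so that $\theta=\eps+O(\eps^3)$. Then $R_M\leq1+\eps$ exactly when $\delta_M\leq\theta$, that is, when
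$$M\geq1+\frac1\theta\ln\frac1\theta=\frac1\eps\ln\frac1\eps+1+O\Big(\eps\ln\frac1\eps\Big) \ .$$
The first relation is an equality when $1+\eps=R_M$. Comparing with Proposition \ref{lowmany} completes the proof of the following theorem.

\begin{theorem}
For all $M$ and $m$, the algorithm above is $R_M$-competitive on $m$ identical machines with $M$ solutions, and $R_2<1.4742$. As $\eps\to0$, uniformly over $m\geq\eps^{-3}$,
$$M_m(\eps)=\Big\lceil\frac1\eps\ln\frac1\eps+1\pm O\Big(\frac1{\ln(1/\eps)}\Big)\Big\rceil \ ,$$
and the same formula holds for $\max_mM_m(\eps)$. For every sufficiently large $M$, no deterministic algorithm with fewer than $M$ solutions is $R_M$-competitive for all $m$.
\end{theorem}

\section{Conclusion}
The quantity $\eps\cdot M_m(\eps)$ has order $\log\log\frac1\eps$ for fixed $m\geq3$, and order $\log\frac1\eps$ for $m\geq\eps^{-3}$. We did not optimize the dependence on $m$ in Section \ref{fixed}, and the transition between the two regimes remains open. Our lower bounds are asymptotic in the number of solutions, so they do not determine the best ratio for two solutions on $m\geq3$ machines. It would also be interesting to know whether $O(\frac1\eps\log\log\frac1\eps)$ solutions suffice on a fixed number of uniformly related machines.

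\end{document}
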